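# Metainduction with Inherited Track Records: Minimax Regret for Every Growing Pool of Methods

Claude

*Autonomous unpublished manuscript*

Schurz proved that metainduction is access optimal over a subexponentially growing pool of prediction methods, provided each newcomer is credited with the metainductivist's own past success. In this article newcomers may inherit the record of any earlier method. For every growth function and every bound on the number of generations, a lower bound on the regret is given, and a single strategy is shown to meet it up to an explicit remainder. For the natural loss this strategy is always minimax up to a constant factor. The factor tends to 1 if the pool is unbounded and the number of generations is bounded, which includes Schurz's case. Necessary and sufficient growth conditions for access optimality follow.

**1. Introduction.** The metainductive answer to Hume's problem (Schurz 2008) rests on a theorem: an agent who suitably weights the accessible prediction methods by their past success does, in the long run, at least as well as the best of them. This property is called *access optimality*. Arnold (2010) and Sterkenburg (2019) objected that the theorem presupposes a fixed finite pool. The main result of Schurz's reply (2021, theorem 4) lets the pool grow. If $m(n)$ methods are present in round $n$, the metainductivist's success rate falls short of the best one by at most

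$$1.78\sqrt{\ln m(n)/n},\tag{1}$$

where the factor can be lowered toward $\sqrt2$ for large $n$.

This result depends on a convention. A newcomer has no past and must be given a default record. Following Chernov and Vovk (2009), Schurz gives it the record of the metainductivist, a rule he calls *self-completion*. A skeptic may protest that the metainductivist thereby charges all her past mistakes to each new rival. A method obtained by refining a successful predecessor has a better claim to that predecessor's record. But then leads can accumulate along a line of descent, and (1) no longer applies.

The theorem proved below covers every attribution that does not exceed the best current record. It also comes with a lower bound for each individual growth function. In the case of self-completion it lowers the leading factor of (1) to $1/\sqrt2$, and further when most methods arrive late.

The closest earlier results are these. Gofer et al. (2013) study pools that grow by branching. Their worst-case cumulative regret is of order $\sqrt{n\ln\Pi}$, where $\Pi$ is the product of the branching degrees along the winner's line of descent. This bound takes no account of when the branchings occur, and we will see that it can exceed the minimax regret by a power of $n$. Mourtada and Maillard (2017) compete with such lines of descent, which they call sequences of fresh experts, but only for exp-concave losses, a class that excludes the natural loss.

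For a fixed pool, Pasteris et al. (2024) compete with all switching sequences at once, up to a constant factor. Also for a fixed pool, a recent algorithm of Cai et al. has regret $(1+O(\sqrt{\ln\ln m/\ln m}))\sqrt{n\ln(m)/2}$ without knowing $n$ (as reported by Calder and Drenska 2026, remark 2.12). That bound is the special case of theorem 1 in which no newcomer ever arrives.

Section 2 collects the facts needed about fixed pools. Section 3 defines the strategy and proves the main theorem. Section 4 determines when access optimality is attainable. Section 5 applies the results to Goodman methods and infinite pools.

**2. Metainduction over Fixed Pools of Methods.** In round $n$ of a prediction game, the methods or *players* deliver their predictions, the metainductivist MI delivers hers, and an event $e_n\in\mathrm{Val}$ is revealed. MI's predictions range over a convex subset of a Euclidean space. The loss lies in $[0,1]$ and is convex in the prediction, and the score is 1 minus the loss. We write $\ell_n(X)$ for the loss of $X$ in round $n$. For an interval $I$ of rounds,

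$$\mathrm{Reg}_I(X,Y)=\sum_{n\in I}\big(\ell_n(X)-\ell_n(Y)\big).$$

Discrete games with arbitrary loss functions are included as usual: the players predict event values, while MI predicts a probability vector and is scored by its expected score.¹

We assume that for some event value the players have a prediction that MI cannot improve on. This holds if correct predictions have zero loss, and it holds in all discrete games. A round is *idle* if this event occurs and all players make this prediction. In an idle round no player loses ground against MI.

> **Definition 1.** $V(a,N)$ is the minimax regret of the game with $N$ fixed players and a known number $a$ of rounds. That is, it is the infimum over strategies MI of the supremum over plays of $\max_i\mathrm{Reg}_{[1,a]}(\mathrm{MI},P_i)$.

Three facts will be used.

- **(V1)** $0\le V(a,N)\le\min\{a,\sqrt{a\ln(N)/2}\}$ (Cesa-Bianchi and Lugosi 2006, theorem 2.2).
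- **(V2)** A strategy that guarantees regret at most $w$ after $a$ rounds also guarantees it after every earlier round, since a play can be continued by idle rounds. So $V$ is nondecreasing in $a$. It is nondecreasing in $N$ because players can be duplicated.
- **(V3)** $V(a+b,N)\le V(a,N)+V(b,N)$, since MI can restart after $a$ rounds.

> **Definition 2.** A loss function is *hard* if for some $\kappa>0$ we have $V(a,N)\ge\kappa\sqrt{a\min\{a,\ln N\}}$ for all $a\ge1$ and $N\ge2$.

The natural loss $|\mathrm{pred}-e|$ on $[0,1]$, with $0,1\in\mathrm{Val}$, is hard, and so is the zero-one loss in binary discrete games. The argument is standard (cf. Ben-David, Pál, and Shalev-Shwartz 2009). Put $l=\min\{a,\lfloor\log_2N\rfloor\}$ and take $l$ stretches of $b=\lfloor a/l\rfloor$ fair coin tosses. Let $2^l$ players realize all ways of predicting a constant bit on each stretch. By Khintchine's inequality, a sum of $b$ random signs has expected absolute value at least $\sqrt{b/2}$. So the expected regret is at least $(l/2)\sqrt{b/2}\ge\sqrt{al}/4$, and $\kappa=1/6$ will do.

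In examples we also use that, for the natural loss, $V(a,N)\sim\sqrt{a\ln(N)/2}$ when $N\to\infty$ and $\ln N=o(a)$ (Cesa-Bianchi et al. 1997; Orabona and Pál 2015).

Finally, we need a bound of a well-known type (cf. Chernov and Vovk 2010).

> **Lemma 1.** Let countably many advisers $A$ have positive weights $\pi_A$ with sum at most 1. For every $L$ there is a strategy whose regret against each $A$ over $L$ rounds is at most $\sqrt L\,\big(1+2\sqrt{\ln(1/\pi_A)}\big)$.

*Proof.* Put $\Lambda=\ln(1/\pi_A)$. Exponential weighting with initial weights $\pi$ and rate $\eta$ has regret at most $\Lambda/\eta+\eta L/8$. Indeed, by Hoeffding's lemma and convexity, the logarithm of the total weight falls in each round by at least $\eta$ times the strategy's loss, minus $\eta^2/8$.

Run one copy for each rate $r/\sqrt L$, $r=1,2,\ldots$. Combine the copies in the same way, with initial weights $2^{-r}$ and rate $1/\sqrt L$. For every $r$ the regret is at most

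$$\sqrt L\,(\Lambda/r+r/8+r\ln2+1/8)\le\sqrt L\,(\Lambda/r+r).$$

Choose $r=\lfloor\sqrt\Lambda\rfloor+1$. QED

**3. Metainduction over Growing Pools with Inherited Records.** Number the players in order of entry, and let $P_1,\ldots,P_{m(n)}$ be those who predict in round $n$. The *growth function* $m$ is nondecreasing. We assume $m(1)\ge2$, since a lone player can simply be copied. We set $m(0)=1$ by convention and put $\Delta(s)=m(s)-m(s-1)$. A round $s$ with $\Delta(s)>0$ is an *entry round*. In particular, round 1 is an entry round.

> **Definition 3** (inherited records).
>
> 3.1. A player who enters in round $s$ has a *sponsor*, which is MI or a player who entered in an earlier round. The player's default record is at most the sponsor's record after round $s-1$. Its record $\mathrm{Suc}_n$ is this default plus its scores in rounds $s,\ldots,n$. MI's record is the sum of her scores.
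>
> 3.2. A player sponsored by MI belongs to generation 1. A player sponsored by a member of generation $r$ belongs to generation $r+1$. The *depth* of a game is the supremum of the generations that occur in it.
>
> 3.3. The *lead* of $P$ is $\mathrm{Suc}_n(P)-\mathrm{Suc}_n(\mathrm{MI})$. The *regret* $R_n(\mathrm{MI})$ is the largest lead, or 0 if no lead is positive. MI is *access optimal* in the game if $R_n/n\to0$.

Thus $R_n/n$ is the difference of success rates bounded in (1). Self-completion produces games of depth 1. Unrestricted depth admits every default up to the best current record. Sponsors need not be disclosed to MI.

An adversary can exploit inheritance as follows. He divides time into epochs. In each epoch he first collects newcomers, who inherit the record of his current champion. He then stages a contest among them and the champion, and the winner becomes the next champion. The quantity $G$ below is his total gain.

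> **Definition 4.** An *epoch* is an interval $I=[s,t]$ that begins with an entry round. Its value is
> $$B(I)=\max_{u\in I}V\big(t-u+1,\ m(u)-m(s-1)+1\big).$$
> For $k\in\{1,2,\ldots,\infty\}$, put
> $$G_n^k=\max\sum_rB(I_r),\qquad S_n^k=\max\sum_r\sqrt{|I_r|},$$
> where each maximum runs over the divisions of $[1,n]$ into at most $k$ epochs $I_r$.

We will show that the adversary can gain little more, even against a strategy that knows neither $k$, nor $n$, nor the future of $m$. The strategy is called *dyadic metainduction*, dMI.

A *block of level* $d\ge0$ is an interval $[b2^d,(b+1)2^d)$ with integer $b\ge1$. Round $t$ lies in exactly one block of each level $d\le\log_2t$. Two blocks are nested or disjoint. The maximal blocks inside an interval partition it, with at most two of each length. For a family of blocks with at most two of each length and none longer than $L$, summing geometric series gives

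$$\sum|J|^{1/2}\le7L^{1/2},\qquad\sum|J|^{1/4}\le13L^{1/4}.\tag{2}$$

> **Definition 5** (dMI).
>
> 5.1. *Committees.* There is a committee $(g,u,p,j)$ for all integers $g\ge0$ and $p,j\ge1$ and every positive multiple $u$ of $2^g$. Its term consists of the $H=p2^g$ rounds beginning with $u$. It watches the $N$ youngest players of round $u$, where $N\le m(u)$ is maximal with $V(H,N)<j\sqrt H$. It follows a fixed-pool strategy whose regret against them is at most $j\sqrt H$ throughout the term. Such a strategy exists by (V2).
>
> 5.2. *Block forecasters.* For a block $J$ of level $d$, the forecaster $F_J$ applies lemma 1 during $J$ to the committees whose term contains $J$, with weights
> $$\pi_J(g,u,p,j)=\big(9\cdot2^{|g-d|}p^3j^2\big)^{-1}.$$
>
> 5.3. *Combination of levels.* In round $t\ge2^d$, let $X_d$ predict as the forecaster of the current block of level $d$. Put $Y_0=X_0$ and $Y_d=w_tX_d+(1-w_t)Y_{d-1}$. Each level $d\ge1$ has its own weight, which starts at 0 and is updated by clipping
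> $$w_t-2^{-d/2}\big(\ell_t(X_d)-\ell_t(Y_{d-1})\big)$$
> to $[0,1]$. In round $t$, dMI predicts as $Y_{\lfloor\log_2t\rfloor}$.

The weights in 5.2 are admissible. For given $g$ and $p$ at most $p$ values of $u$ qualify, so their sum is at most $\frac39(\sum_jj^{-2})^2<1$.

Several ingredients are borrowed. The blocks are those of Daniely, Gonen, and Shalev-Shwartz (2015). The recursive combination of levels, and the idea of charging its cost to the leaves of a tree, are due to Pasteris et al. (2024). The update in 5.3 is Zinkevich's (2003). Running fixed-horizon strategies on a fine grid of horizons is, as far as I know, also the route of Cai et al. What is added here is that committees select players by recency and outlast the blocks that consult them. As a result, the main cost of finding a good newcomer is paid once per epoch, and it does not involve the older players.

> **Theorem 1** (minimax regret with inherited records). Consider the games with growth function $m$ and depth at most $k$. Write $G=G_n^k$, $S=S_n^k$, and $\lambda=\sqrt{1+\ln(2+\ln m(n))}$.
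>
> 1.1. Lower bound: For every strategy MI, even one that knows $m$, $n$, and $k$, and every $\varepsilon>0$, some such game has $R_n(\mathrm{MI})\ge G-\varepsilon$.
>
> 1.2. Upper bound: In every such game and for all $n$,
> $$R_n(\mathrm{dMI})\le G+207\lambda S.$$
>
> 1.3. If the loss is hard, then with a constant $C$ depending only on $\kappa$,
> $$R_n(\mathrm{dMI})\le G+CS\sqrt{\ln(3+G/S)}\qquad\text{and}\qquad R_n(\mathrm{dMI})\le CG.$$
>
> 1.4. If the loss is hard and $m$ is unbounded, then $R_n(\mathrm{dMI})\le(1+o(1))G$ as $n\to\infty$ in each of two cases: (a) $k$ is finite and fixed; (b) $k$ is arbitrary, and along the entry rounds both $\Delta(s)$ and the distance to the next entry round tend to infinity.

*Proof. Step 1: The lower bound.* Fix a division that attains $G$. For each epoch $[s,t]$ fix a round $u$ that attains its value, and make the rounds in $[s,u)$ idle.

In the first epoch all newcomers receive MI's record. The *contestants* are the $m(u)$ players present in round $u$, and their leads before that round are nonnegative. In a later epoch all newcomers receive the current record of the preceding epoch's champion. The contestants are this champion and the $m(u)-m(s-1)$ players who enter during $[s,u]$. Before round $u$, each of them has at least the lead that the champion had before round $s$.

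During $[u,t]$ let all other players copy one contestant. MI's behavior is then a strategy in the fixed-pool game among the contestants. By definition 1, some play raises the lead of some contestant by at least $B([s,t])-\varepsilon/n$. This contestant is the new champion. A player who enters in the $r$th epoch belongs to generation at most $r$, and the last champion has a lead of at least $G-\varepsilon$. This proves 1.1.

*Step 2: Following the block forecasters.* We claim that for every partition $\mathcal J$ of an interval $[s,n]$ into blocks,

$$\sum_{J\in\mathcal J}\mathrm{Reg}_J(\mathrm{dMI},F_J)\le4\sum_{J\in\mathcal J}\sqrt{|J|}+7\sqrt n.\tag{3}$$

Fix a level $d\ge1$, and put $\eta=2^{-d/2}$ and $\gamma_t=\ell_t(X_d)-\ell_t(Y_{d-1})$. By convexity, $\ell_t(Y_d)$ exceeds $\ell_t(X_d)$ by at most $(w_t-1)\gamma_t$, and it exceeds $\ell_t(Y_{d-1})$ by at most $w_t\gamma_t$. Clipping does not increase the distance to $w\in\{0,1\}$, and $|\gamma_t|\le1$. Hence

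$$(w_t-w)\gamma_t\le\frac{(w_t-w)^2-(w_{t+1}-w)^2}{2\eta}+\frac\eta2.$$

So on every subinterval of a block $K$ of level $d$, the regret of $Y_d$ against each of $X_d$ and $Y_{d-1}$ is at most $\sqrt{|K|}$.

If round $t$ lies in a block $J\in\mathcal J$ of level $d_0$, then

$$\ell_t(\mathrm{dMI})-\ell_t(F_J)=\big[\ell_t(Y_{d_0})-\ell_t(X_{d_0})\big]+\sum_{d_0<d\le\log_2t}\big[\ell_t(Y_d)-\ell_t(Y_{d-1})\big].$$

Assign each bracket to the block of its level that contains $t$. Let $\mathcal T$ be the set of blocks that contain a member of $\mathcal J$. A block $K\in\mathcal T$ receives one bracket for each round of the interval $K\cap[s,n]$. These brackets are all of the first kind if $K\in\mathcal J$, and all of the second kind otherwise. Thus the left side of (3) is at most $\sum_{K\in\mathcal T}\sqrt{|K|}$.

A block of $\mathcal T$ that is not contained in $[s,n]$ contains $s$ or $n$ and has length at most $n$. By (2), these blocks contribute at most $7\sqrt n$. Every other $K\in\mathcal T$ is a union of members of $\mathcal J$, so $\sqrt{|K|}=\sum_{J\subseteq K}|J|/\sqrt{|K|}$. Summed over $K$, the terms belonging to a fixed $J\in\mathcal J$ total at most $\sqrt{|J|}\sum_{r\ge0}2^{-r/2}\le4\sqrt{|J|}$. This proves (3).

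*Step 3: Following one player.* Let $I=[s,t]$ be any interval, of length $L$, and let $i\le m(s)$. Put

$$N_i(u)=m(u)-i+1,\qquad u^*=s+\lfloor L/2\rfloor,\qquad z=\min\{L,\ 2+\ln N_i(u^*)\}.$$

In round $u\ge s$, the player $P_i$ is among the $N_i(u)$ youngest. We claim that $I$ has a partition into blocks $J$ with

$$\sum_J\Big(\mathrm{Reg}_J(F_J,P_i)+4\sqrt{|J|}\Big)\le\max_{u\in I}V\big(t-u+1,N_i(u)\big)+200\sqrt{L(1+\ln z)}.\tag{4}$$

Choose $g\ge0$ with $2^g\le L/z<2^{g+1}$, and let $u$ be the first multiple of $2^g$ with $u\ge s$. If $g=0$, then $u=s$. If $g\ge1$, then $z<L$, so $z=2+\ln N_i(u^*)\ge2$ and $u-s<L/2$. In both cases $u\le u^*\le t$. Partition the *head* $[s,u)$ and the *body* $[u,t]$ into their maximal blocks.

The head is empty unless $g\ge1$. Let $J$ be one of its blocks, with level $d$ and first round $b$. Take the committee $(d,b,1,j)$ with

$$j=\lfloor V(2^d,N_i(b))/2^{d/2}\rfloor+1.$$

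It watches $P_i$, and $j\le2\sqrt z$ by (V1). Its regret against $P_i$ on $J$ is at most $j\sqrt{|J|}$. By lemma 1, the regret of $F_J$ against it is at most $\sqrt{|J|}\,(1+2\sqrt{\ln(9j^2)})\le4j\sqrt{|J|}$. So $J$ contributes at most $9j\sqrt{|J|}\le18\sqrt{z|J|}$ to (4). The head's blocks have length at most $L/(2z)$. By (2), together they contribute at most $90\sqrt L$.

For the body we use a single committee $A=(g,u,p,j)$. Put $a=t-u+1$ and $N=N_i(u)$, and choose

$$p=\lceil a/2^g\rceil,\qquad H=p2^g,\qquad j=\lfloor V(H,N)/\sqrt H\rfloor+1.$$

Then $p\le3z$, $0\le H-a<2^g$, and $H\le2L$. By (V1), $j\le1+\sqrt{2z}\le3\sqrt z$. The committee watches $P_i$, so by (V3),

$$\mathrm{Reg}_{[u,t]}(A,P_i)\le j\sqrt H\le V(a,N)+V(H-a,N)+\sqrt{2L}\le V(a,N)+3\sqrt L.$$

For the last inequality, note that $H=a$ if $g=0$, while $V(H-a,N)\le\sqrt{2^gz/2}\le\sqrt L$ if $g\ge1$.

Every block $J$ of the body lies in $A$'s term. If its level is $d$, then $2^{|g-d|}\le2zL/|J|$. Therefore $1/\pi_J(A)\le4374\,z^5L/|J|$. Since $\ln4374<9$ and $\ln x\le\sqrt x$,

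$$\sqrt{\ln(1/\pi_J(A))}\le3\sqrt{1+\ln z}+(L/|J|)^{1/4}.$$

By lemma 1 and (2), the sum of $\mathrm{Reg}_J(F_J,A)+4\sqrt{|J|}$ over the body is at most

$$7\sqrt L\,\big(5+6\sqrt{1+\ln z}\big)+26\sqrt L\le103\sqrt{L(1+\ln z)}.$$

As $90+3+103<200$, this proves (4).

*Step 4: Following a line of descent.* Let $I_r=[s_r,t_r]$, $1\le r\le l$, be consecutive intervals with lengths $L_r$ and $t_l=n$, and let $i_r\le m(s_r)$. Define $z_r$ as in step 3. Apply (4) to each interval and (3) to the union of the resulting partitions:

$$\sum_r\mathrm{Reg}_{I_r}(\mathrm{dMI},P_{i_r})\le\sum_r\Big[\max_{u\in I_r}V\big(t_r-u+1,N_{i_r}(u)\big)+200\sqrt{L_r(1+\ln z_r)}\Big]+7\sqrt n.\tag{5}$$

Now take a player of generation $l\le k$ who is present in round $n$. Let $P_{i_1},\ldots,P_{i_l}$ be its line of descent, ending with itself, and let $s_r$ be the entry round of $P_{i_r}$. By definition 3, the player's lead is at most the left side of (5).

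Since $i_r\ge m(s_r-1)$, the $r$th maximum in (5) is at most $B(I_r)$. Extending $I_1$ back to round 1 decreases neither its value nor its length, and it yields a division of $[1,n]$ into $l$ epochs. Hence $\sum B(I_r)\le G$ and $\sum\sqrt{L_r}\le S$. Moreover, $1+\ln z_r\le\lambda^2$ and $\sqrt n\le S$. This proves 1.2.

*Step 5: Hard losses.* Evaluate $B(I_r)$ at the middle round $u^*$ of $I_r$. There the first argument of $V$ is at least $L_r/2$, and the second is some $N\ge\max\{2,N_{i_r}(u^*)\}$. Since $2+\ln N\le4\ln N$, hardness gives $B(I_r)\ge\kappa\sqrt{L_rz_r/8}$. With $f(x)=\sqrt{\ln(3+x)}$, it follows that

$$\sqrt{1+\ln z_r}\le C'f\big(B(I_r)/\sqrt{L_r}\big),$$

where $C'$ depends only on $\kappa$. The function $f$ is positive, increasing, and concave on $[0,\infty)$, so $yf(x/y)$ increases in both $x$ and $y$. By Jensen's inequality,

$$\sum_r\sqrt{L_r}\,f\big(B(I_r)/\sqrt{L_r}\big)\le Sf(G/S).$$

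Inserting this into (5) gives the first claim of 1.3. Every epoch has $B(I)\ge V(|I|,2)\ge\kappa\sqrt{|I|\ln2}$. So $S\le G/(\kappa\sqrt{\ln2})$, and the second claim follows.

For 1.4 it suffices to show that $G/S\to\infty$. In case (a) this follows from hardness, because $S\le\sqrt{kn}$ and $G\ge V(\lceil n/2\rceil,m(\lceil n/2\rceil))$.

In case (b), fix $M\ge2$. Choose an entry round $u_0\ge M$ from which on all batches of newcomers and all distances between entry rounds have size at least $M$. Call an epoch *good* if it begins at or after $u_0$ and has length at least $M$, or begins before $u_0$ and has length at least $2u_0$. In a good epoch $I$, some batch of at least $M$ players is present for at least $\max\{M,|I|/2\}$ rounds. Hence $B(I)\ge\kappa\sqrt{|I|\ln(M)/2}$. A division has at most $u_0$ other epochs, each shorter than $2u_0$. Therefore

$$S\le u_0\sqrt{2u_0}+\frac{G}{\kappa\sqrt{\ln(M)/2}}.$$

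Since $G\to\infty$ and $M$ is arbitrary, $S/G\to0$. QED

For self-completion we have $k=1$ and $S=\sqrt n$. Result 1.2 then replaces (1) by

$$\frac{R_n(\mathrm{dMI})}n\le\max_{u\le n}\frac{\sqrt{(n-u+1)\ln m(u)/2}}{n}+\frac{207\lambda}{\sqrt n},$$

where $\lambda$ is of order $\sqrt{\ln\ln m(n)}$ for large pools. For the natural loss, dMI is asymptotically minimax for every unbounded growth function. If, for instance, $\ln m(n)\sim n^\alpha$ with $0<\alpha<1$, the minimax regret is asymptotic to

$$\sqrt{\frac{\alpha^\alpha}{2(1+\alpha)^{1+\alpha}}}\;n^{(1+\alpha)/2}.$$

For an example with unrestricted depth, let $\Delta(s)=1$ in the first $\lfloor\sqrt n\rfloor$ rounds and $\Delta(s)=0$ afterward. A line of descent can pass through all newcomers, so the bound $\sqrt{n\ln\Pi}$ is of order $n^{3/4}$. But $S\le2\sqrt n$, and all epochs except the last are together worth at most $\sqrt n$. By 1.1 and 1.3, the minimax regret for the natural loss is asymptotic to $\frac12\sqrt{n\ln n}$.

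A remainder of order $S$ cannot in general be avoided by a strategy that does not know $n$. Already with two fixed players, ignorance of the horizon costs a positive multiple of $\sqrt n$ (Harvey et al. 2023).

**4. The Exact Limits of Access Optimality.** With bounded depth, access optimality depends only on the growth rate $\rho=\limsup_n\ln m(n)/n$. With unrestricted depth it depends on the timing of the arrivals. A batch of $2^a$ newcomers can cover all binary continuations of length $a$, so that one of them will look clairvoyant for $a$ rounds. This suggests the following notion.

> **Definition 6.** The *shadow* of an entry round $s$ is the interval $[s,\ s+\lfloor\log_2\Delta(s)\rfloor]$. A round is *crowded* if it lies in some shadow, and $\mathrm{cr}(n)$ is the number of crowded rounds up to $n$.

> **Theorem 2** (long run). Fix a growth function $m$.
>
> 2.1. If $\rho=0$, then dMI is access optimal in every game of finite depth. If $\rho>0$ and the loss is hard, every strategy fails to be access optimal in some game with self-completion.
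>
> 2.2. For binary events, natural loss, and self-completion, the least bound on $\limsup R_n/n$ that any strategy can guarantee is
> $$\varphi(\rho)=\frac{\rho}{2\operatorname{arcosh}(\exp\rho)},$$
> with $\varphi(0)=0$ and $\varphi(\infty)=1/2$. The strategy dMI guarantees it.
>
> 2.3. In games of arbitrary depth, $R_n(\mathrm{dMI})\le408\sqrt{n\,\mathrm{cr}(n)}$. So dMI is access optimal if $\mathrm{cr}(n)/n\to0$. If this condition fails and the loss is hard, every strategy fails to be access optimal in some game.

*Proof.* We first show that, for $k=1$ and for $k=\infty$, every strategy faces a single game with

$$\limsup R_n/n\ge\limsup G_n^k/n.\tag{6}$$

Suppose that $n_0$ rounds have been played, with all records in $[0,n_0]$. For $n>n_0$ take a division attaining $G_n^k$. Discard the epochs that end by round $n_0$, which are together worth at most $n_0$. Treat the next epoch as the first epoch of step 1, postponing its contest to round $n_0+1$ if necessary. By (V1)–(V3) this loses at most $n_0$, and the contestants start with leads of at least $-n_0$. Step 1 now forces $R_n\ge G_n^k-3n_0-1$. Repeating this along a sufficiently sparse sequence of rounds that realizes the upper limit gives (6).

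*Result 2.1.* The first claim follows from 1.2, since $G\le\sqrt{kn\ln m(n)/2}$ and $S\le\sqrt{kn}$. For the second, choose $0<\delta\le1$ with $\ln m(u)\ge\delta u$ for infinitely many $u$. For these $u$ we have $G^1_{2u-1}\ge V(u,m(u))\ge\kappa\sqrt\delta\,u$, and (6) applies.

*Result 2.2.* By 1.3 and (6), the least bound is $\limsup G_n^1/n$, and dMI guarantees it. Let $0<\sigma<\infty$, and define $\eta>0$ by $\ln\cosh(\eta/2)=\sigma$, so that $\varphi(\sigma)=\sigma/\eta$. The function $\varphi$ is continuous on $[0,\infty]$, and always predicting $1/2$ shows that $V(a,N)\le a/2$. So it suffices to prove that the upper limit is at most $\sigma/\eta$ if $\sigma>\rho$, and at least $\sigma/\eta$ if $\sigma<\rho$.

For the upper bound we use Vovk's (1990) aggregating algorithm. Give $N$ fixed players normalized exponential weights $w_i$ with rate $\eta$, and put

$$h(e)=-\eta^{-1}\ln\sum_iw_i\exp(-\eta|\mathrm{pred}_i-e|).$$

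By convexity, $\exp(-\eta h(0))+\exp(-\eta h(1))\le1+\exp(-\eta)$. The inequality of arithmetic and geometric means then gives $h(0)+h(1)\ge1-2\sigma/\eta$. So the prediction $\min\{1,h(0)+\sigma/\eta\}$ loses at most $h(e)+\sigma/\eta$ for either event $e$. The values $h(e_t)$ telescope to at most the best player's loss plus $\ln(N)/\eta$. Thus

$$V(a,N)\le(\ln N+a\sigma)/\eta.$$

If $\sigma>\rho$, then $\ln m(u)\le\sigma u+O(1)$, whence $G_n^1\le n\sigma/\eta+O(1)$.

For the lower bound we use a random covering code. Put $y=\frac12\tanh(\eta/2)$ and $x=\eta y-\sigma>0$. By Cramér's theorem, a random binary string of length $a$ agrees with a given one in at least $(\frac12+y)a$ places with probability $\beta=\exp(-ax+o(a))$. Some $\lceil a/\beta\rceil$ strings include such an approximation to every string, since a random choice fails with probability at most $2^a\exp(-a)<1$.

Let these strings be the players, and choose each event so that MI loses at least $1/2$. This gives $V(a,N)\ge ya$ whenever $N\ge\exp(ax')$, for fixed $x'>x$ and large $a$. If $\sigma<\rho$, then $\ln m(u)\ge\sigma u$ for infinitely many $u$. Taking $a=\lfloor\sigma u/x'\rfloor$ and $n=u+a-1$ yields

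$$\limsup G_n^1/n\ge\frac{y\sigma}{x'+\sigma}.$$

As $x'\downarrow x$, the right side tends to $\sigma/\eta$.

*Result 2.3.* Let an epoch $I=[s,t]$ of length $L$ contain $c$ crowded rounds. Then $c\ge1$, since $s$ is crowded. For every $u\in I$,

$$t-u+1\le c\qquad\text{or}\qquad m(u)-m(s-1)+1\le4^c.$$

Indeed, if the first alternative fails, some round of $[u,t]$ is not crowded. The shadows of all entry rounds in $[s,u]$ then lie inside $I$. There are at most $c$ such rounds, and each has $\Delta<2^c$, which gives the second alternative.

By (V1), either alternative bounds the corresponding value of $V$ by $\sqrt{Lc}$. So $B(I)\le\sqrt{Lc}$. Taking $u=u^*$ shows that $1+\ln z\le z\le4c$ for every player who enters in round $s$. Now (5) and the Cauchy–Schwarz inequality give

$$R_n(\mathrm{dMI})\le401\sqrt{n\,\mathrm{cr}(n)}+7\sqrt n\le408\sqrt{n\,\mathrm{cr}(n)}.$$

Conversely, truncate the shadows at $n$ and choose a minimal subfamily that covers the crowded rounds up to $n$. Order it by first rounds. The odd-numbered members are pairwise disjoint, and so are the even-numbered ones. One of these two families covers at least $\mathrm{cr}(n)/2$ rounds. Divide $[1,n]$ into epochs by cutting at the first rounds of its members.

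A truncated shadow of length $a$ has $\ln(1+\Delta)\ge\ln(1+2^{a-1})\ge a/3$. By hardness, its epoch is worth at least $\kappa a/2$. Hence $G_n^\infty\ge\kappa\,\mathrm{cr}(n)/4$, and (6) applies. QED

Result 2.1 shows that Schurz's verbal condition of slower than exponential growth is exactly right for self-completion. His formal rendering of it, $m(n)/\exp(n)\to0$, is too weak. The function $m(n)=2^n$ satisfies it, yet by 2.2 every strategy can then be forced into a long-run regret of $\varphi(\ln2)\approx0.263$.

Result 2.3 shows how much depends on the attribution rule. One newcomer per round is harmless under self-completion and fatal under unrestricted inheritance. Much faster growth can nevertheless be harmless, because overlapping shadows count only once. Let $\Delta(s)=2^{2^r}$ for $4^r\le s<4^r+2^r$, $r\ge0$, and $\Delta(s)=0$ otherwise. Then $\ln\Pi$ can grow linearly, so the branching bound gives no guarantee of access optimality. Yet $\mathrm{cr}(n)=O(\sqrt n)$.

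**5. Goodman Methods and Infinite Sets of Players.** The same strategy also serves for Schurz's two other extensions. The first concerns Goodman methods, which switch among the players present. The second concerns infinite pools that fall into finitely many *predictive equivalence classes*, two players being equivalent at round $n$ if their predictions agree for rounds $1,\ldots,n$.

> **Theorem 3.**
>
> 3.1. For all $n$ and $k$ simultaneously, the success rate of dMI falls short of that of every sequence of present players with at most $k$ switches by at most
> $$\sqrt{(k+1)/n}\,\Big(\sqrt{\ln m(n)/2}+207\lambda\Big).$$
>
> 3.2. Let an infinite pool have $m(n)<\infty$ predictive equivalence classes at round $n$, with $m(1)\ge2$. Applied to these classes, dMI falls short of the best true success rate by at most $408\sqrt{\mathrm{cr}(n)/n}$, and $\mathrm{cr}(n)\le m(n)$.

*Proof.* Result 3.1 follows from (5), (V1), and $\sum\sqrt{L_r}\le\sqrt{(k+1)n}$. For 3.2, treat each class as a player. When a class splits, one part continues as the old player, and the others enter as newcomers sponsored by it. Their inherited records are their true records, so 2.3 applies. Finally, the shadow of $s$ has length at most $\Delta(s)$. QED

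Compared with Schurz's theorem 5, result 3.1 halves the leading constant, has no entropy term in $k/n$, and requires no knowledge of $k$. Compared with his theorem 6, result 3.2 does not depend on the number of possible predictions. It also weakens the condition $m(n)=o(n)$ to $\mathrm{cr}(n)=o(n)$.

**6. Conclusion and Outlook.** The optimality theorem for growing pools has been strengthened in three respects.

1. Self-completion is no longer presupposed. One strategy handles every attribution of default success up to the best current record, without being told the attribution (sec. 3).
2. For hard losses, including the natural loss, the minimax regret is $G_n^k$ up to a constant factor for every growth function, horizon, and depth. The factor tends to 1 for unbounded pools of bounded depth, and for arbitrary depth if arrivals come in ever larger and ever rarer batches (sec. 3).
3. For hard losses, access optimality is attainable under bounded depth exactly if $\ln m(n)=o(n)$. Under unrestricted depth it is attainable exactly if the crowded rounds have density zero (sec. 4).

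Some questions remain open. The leading constant is not determined when $G$ and $S$ are of the same order, as with a steady trickle of single newcomers under unrestricted inheritance. For losses that are not hard, such as the quadratic loss, results 1.1 and 1.2 hold, but the remainder may exceed $G$. The numerical constants have not been optimized, and for self-completion with pools of practical size, (1) remains the smaller bound. Finally, dMI uses countably many committees, and no claim is made about its computational cost.

**NOTE**

1. The upper bounds therefore cover Schurz's randomized metainductivist, under his independence assumption. They cover a collective of $K$ metainductivists in a game with $q$ event values after adding his rounding term $(q-1)/(2K)$ to the regret rate. As in his definition 5, default records then refer to the randomized strategy.

**REFERENCES**

Arnold, Eckhart. 2010. "Can the Best-Alternative Justification Solve Hume's Problem?" *Philosophy of Science* 77:584–93.

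Ben-David, Shai, Dávid Pál, and Shai Shalev-Shwartz. 2009. "Agnostic Online Learning." In *Proceedings of the 22nd Conference on Learning Theory*.

Calder, Jeff, and Nadejda Drenska. 2026. "On Prediction from Expert Advice with More than Five Experts." arXiv:2610.05186.

Cesa-Bianchi, Nicolò, Yoav Freund, David Haussler, David Helmbold, Robert Schapire, and Manfred Warmuth. 1997. "How to Use Expert Advice." *Journal of the ACM* 44:427–85.

Cesa-Bianchi, Nicolò, and Gábor Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge: Cambridge University Press.

Chernov, Alexey, and Vladimir Vovk. 2009. "Prediction with Expert Evaluators' Advice." In *Algorithmic Learning Theory*, 8–22. Berlin: Springer.

———. 2010. "Prediction with Advice of Unknown Number of Experts." In *Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence*.

Daniely, Amit, Alon Gonen, and Shai Shalev-Shwartz. 2015. "Strongly Adaptive Online Learning." In *Proceedings of the 32nd International Conference on Machine Learning*.

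Gofer, Eyal, Nicolò Cesa-Bianchi, Claudio Gentile, and Yishay Mansour. 2013. "Regret Minimization for Branching Experts." In *Proceedings of the 26th Conference on Learning Theory*.

Harvey, Nicholas, Christopher Liaw, Edwin Perkins, and Sikander Randhawa. 2023. "Optimal Anytime Regret with Two Experts." *Mathematical Statistics and Learning* 6:87–142.

Mourtada, Jaouad, and Odalric-Ambrym Maillard. 2017. "Efficient Tracking of a Growing Number of Experts." *Proceedings of Machine Learning Research* 76.

Orabona, Francesco, and Dávid Pál. 2015. "Optimal Non-asymptotic Lower Bound on the Minimax Regret of Learning with Expert Advice." arXiv:1511.02176.

Pasteris, Stephen, Chris Hicks, Vasilios Mavroudis, and Mark Herbster. 2024. "Online Convex Optimisation: The Optimal Switching Regret for All Segmentations Simultaneously." In *Advances in Neural Information Processing Systems* 37.

Schurz, Gerhard. 2008. "The Meta-inductivist's Winning Strategy in the Prediction Game: A New Approach to Hume's Problem." *Philosophy of Science* 75:278–305.

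———. 2021. "Metainduction over Unboundedly Many Prediction Methods: A Reply to Arnold and Sterkenburg." *Philosophy of Science* 88:320–40.

Sterkenburg, Tom F. 2019. "The Meta-inductive Justification of Induction: The Pool of Strategies." *Philosophy of Science* 86:981–92.

Vovk, Vladimir. 1990. "Aggregating Strategies." In *Proceedings of the Third Workshop on Computational Learning Theory*.

Zinkevich, Martin. 2003. "Online Convex Programming and Generalized Infinitesimal Gradient Ascent." In *Proceedings of the 20th International Conference on Machine Learning*.
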